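# EFFICIENT INFERENCE FOR THE PARTIALLY LINEAR COX MODEL WITH A COMPOSITE RISK FUNCTION

Claude

*Autonomous unpublished manuscript*

Neural network estimators are justified by assuming that the risk function is a composition of smooth functions of few variables. We show that this assumption, besides giving a convergence rate, carries first-order information about the treatment effect in the partially linear Cox model. For every composition graph we construct an estimator with locally uniformly valid Wald intervals whose variance never exceeds the classical bound. For generic smooth compositions and designs, the variance is strictly smaller. For trees, under a monotonicity condition, we compute the information bound and attain it under the usual $n^{-1/4}$ rate condition, provided that the layers above the first are twice differentiable. The gain can be arbitrarily large, and $\sqrt n$-inference is possible even when treatment is a deterministic function of the covariates. The requirement of two derivatives is sharp: for every smaller smoothness there are classes satisfying the rate condition on which no estimator attains the bound. It also follows that the efficiency theorem published for the deep partial likelihood estimator is not correct as stated.

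*MSC2020 subject classifications.* Primary 62N02, 62G20; secondary 62C20.

*Key words and phrases.* Censored data, composite functions, local asymptotic minimax risk, overlap, semiparametric efficiency, tangent space.

## 1. Introduction

Neural networks are now a common way to adjust for covariates in survival studies (Faraggi and Simon (1995), Katzman et al. (2018)). Their statistical justification is structural. A function composed of smooth functions of few variables can be estimated at a rate $\gamma_n$ that does not depend on the number of covariates (Horowitz and Mammen (2007), Bauer and Kohler (2019), Schmidt-Hieber (2020)). The smallest interesting example is

$$g(x)=F\{a(x_1,x_2),x_3\}. \tag{1}$$

The target of a clinical study, however, is usually a single number. In the partially linear Cox model, the survival time has conditional cumulative hazard

$$\Lambda_0(t)\exp\{\theta_0Z+g_0(X)\}, \tag{2}$$

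where $Z$ is the treatment and $X$ is a vector of $r$ covariates. Zhong, Mueller and Wang (2022), henceforth ZMW, studied (2) with a composite $g_0$. They defined the information for $\theta_0$ through the tangent space of the composite class, and stated that a deep partial likelihood estimator attains the resulting bound when $n\gamma_n^4\to0$. The tangent space was left abstract. This leaves open whether the bound improves on that of Sasieni (1992) for an unrestricted $g_0$, and whether such an improvement can be realized.

Gains from structure are known for additive models (Huang (1999), Yu, Mammen and Park (2011)), single-index models (Carroll et al. (1997)) and sparse linear models (van de Geer (2019)). In none of them is one unknown function composed with another. Debiased machine learning (Chernozhukov et al. (2018)) and its refinements (Hirshberg and Wager (2021), Gu et al. (2026), Gu (2026)) weaken the conditions for $\sqrt n$-inference, but do not determine the bound of a nonconvex composite class. Adaptive debiasing (van der Laan et al. (2023)) gains precision from a learned submodel, under conditions on its approximation error. Yan, Chen and Yao (2025) pointed out that the tangent space of a network can degenerate, and proved asymptotic normality for overparameterized networks. Ghosal, Meng and Li (2026) treated inference on the risk function itself. To our knowledge, no correct proof that the bound of a deep composite class is attainable has been given.

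We obtain three results. First, for every composition graph there is an estimator that is valid at every $g_0$ and is never less precise than Sasieni's bound. If the nodes are smooth enough, it is generically more precise. Second, for trees with a monotone input below each node, we identify the tangent space and show that the same estimator is efficient when the upper nodes have smoothness two. This needs no overlap, and no smoothness of the treatment or censoring mechanisms. Third, the number two cannot be lowered. For example, if both functions in (1) have smoothness between $1$ and $(1+\sqrt3)/2$, then $n\gamma_n^4\to0$, yet the local minimax variance is exactly Sasieni's.

One mechanism explains the last two results. A rapid oscillation in an inner function can resonate with one in the outer function and produce a slowly varying term outside the tangent space. A second perturbation can hide the oscillation by scrambling its phase. This construction is inspired by the corrugations of Nash (1954) and uses mixtures as in Robins et al. (2009). Unattainable information bounds were first exhibited by Ritov and Bickel (1990). When the outer functions have two derivatives, the resonance can be removed by one-dimensional regressions along the level sets of a pilot estimate.

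Several other ingredients have antecedents. Our balancing weights follow Hirshberg and Wager (2021) and Gu et al. (2026), and regression on a pilot to reduce a remainder appears in Bonvini et al. (2024). Our description of the tangent space linearizes the separability conditions of Leontief (1947). The counting argument for general graphs goes back to Hilbert (1902); see also Filom, Kording and Farhoodi (2020).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 gives two examples and Section 5 discusses what remains open. The theorems are proved in Section 6, using lemmas proved in the Appendix.

## 2. Methodology

### 2.1. Composite functions

Let $\Omega=[0,1]^r$. A *composition graph* is a finite directed acyclic graph with sources $1,\dots,r$ and a single sink, the root. Vertices other than sources are *nodes*. A node $v$ has a set $\mathrm{ch}(v)$ of $d_v$ inputs and a smoothness $\alpha_v$. Given functions $F_v:\mathbb R^{d_v}\to\mathbb R$, put

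$$a_j=x_j\quad(j\le r),\qquad a_v=F_v(a_{\mathrm{ch}(v)}),\qquad g=a_{\rm root}.$$

Let $\mathcal G(M)$ consist of the functions $g$ on $\Omega$ obtained when each $F_v$ has $\alpha_v$-Hölder norm at most $M$. As in ZMW, smoothness two means a Lipschitz gradient. We call $g$ *interior* if it belongs to $\mathcal G(M')$ for some $M'<M$. Up to the value of $M$, the classes of ZMW are finite unions of such classes, one for each wiring of the layers.

The graph is a *tree* if each vertex other than the root feeds exactly one node and every $d_v\ge2$. Then $A_v$ denotes the set of sources below $v$. A node is *upper* if one of its inputs is a node.

We always take $\underline\alpha=\min_v\alpha_v>1$. With $\rho=\max_v d_v/\alpha_v$, the rate of ZMW is $\gamma_n=n^{-1/(2+\rho)}$.

### 2.2. Estimation

Let $U$ and $C$ be the survival and censoring times. We observe $n$ independent copies of $(T,\Delta,Z,X)$, where $T=\min(U,C)$, $\Delta=1(U\le C)$ and $Z$ is scalar. Write $Y(t)=1(T\ge t)$, let $\tau$ be the end of the study, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$.

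Split the sample into four folds, the first three of size $\lceil n/\log n\rceil$. The average over the fold in use is $\mathbb P_n$. Set

$$c=\frac1{50}\min\Big\{2-\rho,\ \frac{\underline\alpha-1}{\underline\alpha+r/2}\Big\},\qquad \gamma=n^{-1/4-c},\qquad \varepsilon=n^{-1/3-c},\qquad L=\lceil n^{1/3-4c}\rceil .$$

Let $l$ be the largest integer with $2^{lr}\le\log n$. *Grid cubes* are dyadic cubes of side $2^{-l}$, and *time bins* are the $2^l$ equal subintervals of $[0,\tau]$. We search over the enlarged, centered class $\mathcal G^\circ=\{g-\int g:g\in\mathcal G(2M)\}$. All minimizers are chosen measurably, and undefined ratios are set to one.

*Step 1: pilot.* Divide the first fold into pairs. Let $(\hat\theta_1,\hat g)$ maximize the sum of the log partial likelihoods of the pairs (Holt and Prentice (1974)) over $[-2M,2M]\times\mathcal G^\circ$. Put $\hat\xi=\hat\theta_1Z+\hat g(X)$ and let $\hat\Lambda$ be the corresponding Breslow estimator. For $x$ in a grid cube $Q$, define

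$$\hat y(t,x)=\frac{\mathbb P_n\{Y(t)e^{\hat\xi}1_Q(X)\}}{|Q|},\qquad \hat z(t,x)=\frac{\mathbb P_n\{ZY(t)e^{\hat\xi}1_Q(X)\}}{|Q|\,\hat y(t,x)} .$$

The first candidate set is $\mathcal C_1=\{g'\in\mathcal G^\circ:\|g'-\hat g\|\le\gamma\}$.

*Step 2: weighting.* This step takes a set $\mathcal C\subset\mathcal C_1$, a tolerance $\delta$ and a fresh fold. Choose $\tilde g\in\mathcal C$. Consider the functions $b(t,x)$ that are constant in $t$ on time bins and satisfy

$$|b|\le\log n,\qquad \int b(t,x)\,dx=0,\qquad \sup_{g'\in\mathcal C}\Big|\iint b\,(g'-\tilde g)\,dx\,d\hat\Lambda\Big|\le\delta . \tag{3}$$

Among them let $\hat b$ minimize $\iint(b/\hat y-\hat z)^2\hat y\,dx\,d\hat\Lambda$, and put $\hat\phi=z-\hat z+\hat b/\hat y$. The classical orthogonal score corresponds to requiring $\int b\,d\hat\Lambda=0$. The gain comes from the weaker requirement in (3).

At each time $t$, choose weights $W_i(t)\in[-\log^2n,\log^2n]$ for the subjects at risk to minimize

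$$\mathbb P_n\big[Y(t)\{W(t)-\hat\phi(t,Z,X)\}^2\big]+\sqrt n\sup_{g'\in\mathcal C}\Big|\mathbb P_n\{Y(t)W(t)e^{\hat\theta_1Z+g'(X)}\}-\int\hat b(t,x)e^{g'-\tilde g}\,dx\Big| . \tag{4}$$

The step returns an estimate and a variance,

$$\hat\theta_1+\frac{\mathbb P_n\{\Delta W(T)\}}{\mathbb P_n\{\Delta W(T)Z\}},\qquad \frac{\mathbb P_n\{\Delta W(T)^2\}}{[\mathbb P_n\{\Delta W(T)Z\}]^2}. \tag{5}$$

Run it on the second fold with $\mathcal C=\mathcal C_1$ and $\delta=n^{-3/8}$, and call the estimate $\hat\theta_2$.

*Step 3: calibration.* If the graph is not a tree, put $\mathcal C_2=\mathcal C_1$. Otherwise, for each nonroot node $v$, let $\hat q_v(x_{A_v})$ be the integral of $\hat g$ over the remaining coordinates. For each $j\in A_v$, partition $\Omega$ into the cells

$$E=\{x:\ k/L\le\hat q_v<(k+1)/L,\ x_{-j}\in Q\},$$

where $k\in\mathbb Z$ and $Q$ is a grid cube of $[0,1]^{r-1}$. Put $\psi_E=1_E|\partial_j\hat q_v|$. Collect the cells for all $(v,j)$, together with $E=\Omega$ and $\psi_\Omega=1$. For vectors indexed by this collection, define

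$$\psi=(\psi_E),\qquad \mathsf m(u)=\int\psi u\,dx,\qquad |\mathsf m|_*^2=\sum_E\frac{\mathsf m_E^2}{|E|+1/L}.$$

On the third fold, choose weights $V_i(t)\in[0,\log n]$ to minimize

$$\sup_{g'\in\mathcal C_1}\big|\mathbb P_n\{Y(t)V(t)\psi(X)e^{\hat\theta_2Z+g'(X)}\}-\mathsf m(e^{g'-\hat g})\big|_* . \tag{6}$$

With $\hat{\mathsf m}=\mathbb P_n\{\Delta V(T)\psi(X)\}$, let

$$\mathcal C_2=\{g'\in\mathcal C_1:|\mathsf m(1+g'-\hat g)-\hat{\mathsf m}/\hat{\mathsf m}_\Omega|_*\le\varepsilon\}.$$

If this set is empty, use $\mathcal C_1$ instead.

*Step 4: final estimate.* Run Step 2 on the fourth fold with $\mathcal C=\mathcal C_2$ and $\delta=n^{-1/2-c}$. Its output is $(\hat\theta,\hat\sigma^2)$.

## 3. Theoretical results

The following conditions are in force throughout.

(A1) Every node has $\alpha_v>\max(1,d_v/2)$. Moreover, $g_0\in\mathcal G(M)$ and $|\theta_0|<M$.

(A2) $|Z|\le1$, and $X$ has a density $p_X$ on $\Omega$ that is bounded above and away from zero. The times $U$ and $C$ are independent given $(Z,X)$, with $C\le\tau$ and $\mathbb P(C=\tau\mid Z,X)$ bounded away from zero. The function $\Lambda_0$ is continuous and $0<\Lambda_0(\tau)<\infty$.

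For trees, the smoothness condition in (A1) is equivalent to $n\gamma_n^4\to0$.

Let $\nu$ be the law of $(T,Z,X)$ restricted to the event $\Delta=1$. Let $y(t,x)$ be the density of its $(t,x)$-marginal with respect to $d\mu=d\Lambda_0(t)\,dx$:

$$y(t,x)=p_X(x)\,\mathbb E\{Y(t)e^{\theta_0Z+g_0(X)}\mid X=x\}.$$

For a closed subspace $\mathbb S\subset L^2(\Omega)$ that contains the constants, define

$$I(\mathbb S)=\min_{h\in L^2(\Lambda_0),\,u\in\mathbb S}\int\{z-h(t)-u(x)\}^2\,d\nu . \tag{7}$$

The minimum is attained because $y$ is bounded above and away from zero. Sasieni's information is $I(L^2)$. Our first two theorems use an overlap condition.

(A3) $\mathbb E\operatorname{Var}(Z\mid X)>0$, and the functions $y(t,\cdot)$, $t\le\tau$, are equicontinuous.

To exclude superefficiency, all results are locally uniform. Keep the law of $(Z,X,C)$ fixed. Let $\mathcal N_\eta$ consist of the parameters with $g\in\mathcal G(M)$ and

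$$|\theta-\theta_0|+\|g-g_0\|_\infty+\|\log(d\Lambda/d\Lambda_0)\|_\infty\le\eta .$$

A *nearby sequence* is a sequence $(\theta_n,g_n,\Lambda_n)\in\mathcal N_{\eta_n}$ with $\eta_n\to0$ at any speed.

**THEOREM 3.1.** *Assume* (A1)–(A3). *For every composition graph and along every nearby sequence,*

$$\sqrt n(\hat\theta-\theta_n)/\hat\sigma\xrightarrow{d}N(0,1),\qquad \hat\sigma^2\le I(L^2)^{-1}+o_p(1).$$

The theorem holds at every $g_0$, including singular points of the class such as $g_0=0$. At generic points the estimator does better. Give the node functions the topology of locally uniform convergence within their Hölder balls.

**THEOREM 3.2.** *Fix a graph with $d_v<r$ for all $v$. There is an $\alpha_*$, depending only on the graph, with the following property. If $\underline\alpha\ge\alpha_*$, then for an open dense set of node functions there is a nonzero linear differential operator $\mathcal L$, determined by $g_0$, such that under* (A1)–(A3) *and along every nearby sequence,*

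$$\hat\sigma^2\le I(\ker\mathcal L)^{-1}+o_p(1).$$

*Here $\ker\mathcal L$ is the space of weak solutions in $L^2(\Omega)$.*

Thus the variance is strictly below Sasieni's unless the minimizer $u$ in $I(L^2)$ happens to solve $\mathcal Lu=0$.

We next determine the exact bound under the following condition.

(B1) The graph is a tree, and for each nonroot node $v$ there is a $j\in A_v$ such that $\partial_jg_0$ does not vanish on $\Omega$.

The other covariates may have nonmonotone effects, and the estimator does not use the indices $j$. Fix a representation of $g_0$ and let $B_v=\partial g_0/\partial a_v$ be the derivative computed by backpropagation. Define

$$\mathbb T=\Big\{\sum_vB_v\,h_v(a_{\mathrm{ch}(v)}):\ h_v(a_{\mathrm{ch}(v)})\in L^2(\Omega)\Big\}. \tag{8}$$

**THEOREM 3.3.** *Assume* (A1) *and* (B1). *Then $\mathbb T$ is closed and does not depend on the representation of $g_0$. It contains every weak limit of $(g_k-g_k')/\|g_k-g_k'\|$ with $g_k,g_k'\in\mathcal G(M)$ tending to $g_0$. If $g_0$ is interior, $\mathbb T$ is the closure of the tangent set of $\mathcal G(M)$ at $g_0$.*

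Hence the information for $\theta_0$, as defined by ZMW, is $I(\mathbb T)$. To attain it we use two more conditions.

(B2) Every upper node has $\alpha_v\ge2$.

(B3) $I(\mathbb T)>0$, and $Z$ is not almost surely equal to a continuous function of $X$.

Condition (B3) replaces (A3) and is much weaker. Its second part holds for every nonconstant binary $Z$. Let $\phi_*$ be the residual $z-h-u$ at the minimum in $I(\mathbb T)$, and let $\mathcal M_i$ be the counting process martingale of subject $i$.

**THEOREM 3.4.** *Assume* (A1), (A2) *and* (B1)–(B3). *Along every nearby sequence,*

$$\sqrt n(\hat\theta-\theta_n)=\frac1{I(\mathbb T)\sqrt n}\sum_{i=1}^n\int_0^\tau\phi_*(t,Z_i,X_i)\,d\mathcal M_i(t)+o_p(1)\xrightarrow{d}N\{0,I(\mathbb T)^{-1}\},$$

*and $\hat\sigma^2\to I(\mathbb T)^{-1}$ in probability.*

Finally, consider the local asymptotic minimax risk

$$R=\lim_{K\to\infty}\lim_{\eta\to0}\liminf_{n\to\infty}\inf_{\check\theta}\sup_{\mathcal N_\eta}\mathbb E\min\{n(\check\theta-\theta)^2,K\}.$$

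The infimum is over all estimators, including those that know the law of $(Z,X,C)$. Suppose that all inputs of a node $v$ are sources, and that $v$ feeds the node $p$. Let $a'$ denote the other inputs of $p$, and let $\mathbb T^+$ be the closed span of $\mathbb T$ and the square integrable functions $B_ph(x_{A_v},a')$. This space corresponds to the tree in which $v$ is merged into $p$.

**THEOREM 3.5.** *Assume* (A1), (A2) *and* (B1), *and let $g_0$ be interior. Then $R\ge I(\mathbb T)^{-1}$. If*

$$\alpha_v+\alpha_p<2+\frac{d_v}{2\alpha_v}, \tag{9}$$

*then $R\ge I(\mathbb T^+)^{-1}$, where $1/0=\infty$.*

For the model (1), $\mathbb T^+=L^2(\Omega)$. Combining Theorems 3.1, 3.4 and 3.5 gives the exact risk in two regimes.

**COROLLARY 3.6.** *In* (1), *let $a$ and $F$ have smoothness $\alpha>1$ and $\beta>1$. Assume* (A1)–(A3) *and* (B1), *and let $g_0$ be interior. Then*

$$R=I(\mathbb T)^{-1}\ \text{ if }\beta\ge2,\qquad R=I(L^2)^{-1}\ \text{ if }\beta<2-\alpha+1/\alpha .$$

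For every $\beta<2$, the second case occurs when $\alpha$ is close to one. Thus the number two in (B2) cannot be lowered. The tangent space is the same in both regimes, and $n\gamma_n^4\to0$ in both.

## 4. Examples

### 4.1. Weak or absent overlap

Take (1) with $g_0=x_1+x_2+x_3$, $\theta_0=0$, $X$ uniform and $C=\tau$. Then

$$\mathbb T=\{h_1(x_1,x_2)+h_2(x_1+x_2,x_3)\}.$$

The indicator $1(x_1>x_3)$ is not in $\mathbb T$, since its increments in $x_3$ are not functions of $x_1+x_2$. Let $Z$ be $1(X_1>X_3)$, reversed independently with probability $\epsilon\le1/4$. Up to constants that do not depend on $\epsilon$, $I(\mathbb S)$ equals $\min_{u\in\mathbb S}\mathbb E\{Z-u(X)\}^2$. Hence

$$I(L^2)\asymp\epsilon,\qquad I(\mathbb T)\asymp1 .$$

For $\beta\ge2$, the variance of $\hat\theta$ is therefore smaller than Sasieni's by a factor of order $1/\epsilon$. At $\epsilon=0$ treatment is deterministic, and $\hat\theta$ is still $\sqrt n$-consistent and efficient. If instead $\beta<2-\alpha+1/\alpha$, then $R=\infty$ at $\epsilon=0$.

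### 4.2. The deep partial likelihood estimator

Let $r=4$ and $g_0=(1+x_1+x_2)(1+x_3+x_4)-4$. For large $M$, this function is interior to two classes of ZMW. The first has two layers of bivariate nodes of smoothness two, with layer widths $(4,2,1)$. The second is the four-variate Hölder ball of smoothness four. Both have $\gamma_n=n^{-1/3}$, so the same networks, and hence the same estimator, satisfy the tuning condition of ZMW for both.

Let $X$ be uniform, $\theta_0=0$, $\Lambda_0(t)=t$ and $C=\tau$. Let $Z$ have conditional density $\{1+zu(X)\}/2$ on $[-1,1]$, where $u=(x_1-x_2)(x_3-1/2)$. All assumptions of Theorem 3.4 of ZMW hold for both classes. For the second class the information is $I(L^2)$.

In the first class, $g_0$ admits only the wiring $\{1,2\},\{3,4\}$. Indeed, it depends on all four variables, and both $\partial_1g_0/\partial_3g_0$ and $\partial_1g_0/\partial_4g_0$ depend on $x_2$. The classes for the other wirings are compact, so they avoid a neighborhood of $g_0$. By Theorem 3.3 the information is $I(\mathbb T)$.

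An element of $\mathbb T$ that is antisymmetric in $(x_1,x_2)$ has the form $(1+x_3+x_4)h(x_1,x_2)$. Thus $\mathbb E(Z\mid X)=u/3$ is not in $\mathbb T$, and $I(\mathbb T)>I(L^2)$. Theorem 3.4 of ZMW therefore assigns two different limiting variances to one estimator under one distribution, and cannot hold as stated. Its proof takes the partial score at the fitted network to vanish in all tangent directions, which does not follow from maximization over networks.

## 5. Discussion

The assumption that justifies deep learning makes the classical orthogonal score inefficient, possibly by an unbounded factor. The lost precision can be recovered without giving up validity elsewhere in the class. The recovery relies on the graph being correctly specified, and without overlap so does the identification of $\theta_0$.

Several questions remain open. We obtain the exact bound only for trees satisfying (B1). In Corollary 3.6, the risk is undetermined when $2-\alpha+1/\alpha\le\beta<2$. Our estimator involves optimization over a composite class, and we make no claim that it can be computed efficiently.

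## 6. Proofs of theorems

### 6.1. Notation

In inequalities, $C$ denotes a constant that may change from line to line. The size of the fold in use is $n'$. Along a nearby sequence we write $(\theta,g,\Lambda)$ for the true parameter and $\xi=\theta Z+g(X)$. In proving upper bounds we move $\int g$ and $\int g_0$ into the baselines, so that $g,g_0\in\mathcal G^\circ$.

The node functions are Lipschitz and are evaluated on bounded sets. Hence $\mathcal G^\circ$ is compact, with sup-norm entropy at most $C\epsilon^{-\rho}$, where $\rho<2$. It is also bounded in $\underline\alpha$-Hölder norm, so interpolation gives

$$\|g'-g''\|_{C^k}\le C\|g'-g''\|^{(\underline\alpha-k)/(\underline\alpha+r/2)},\qquad 0\le k<\underline\alpha . \tag{10}$$

In particular, convergence in $L^2$ within the class implies convergence in $C^1$.

If a class $\mathcal U$ has sup-norm entropy at most $C\epsilon^{-\rho}$ and its members are bounded by $\eta\le C$, then for every square integrable $G$,

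$$\mathbb E\sup_{u\in\mathcal U}|(\mathbb P_n-\mathbb P)(Gu)|^2\le C\eta^{2-\rho}\,\mathbb PG^2/n' . \tag{11}$$

This is Theorem 2.14.1 of van der Vaart and Wellner (1996) with envelope $\eta|G|$.

Let $z_0(t,x)$ be the conditional mean of $z$ given $(t,x)$ under $\nu$, and put

$$\phi_b=z-z_0+b/y .$$

In Step 2, call a bounded function $w$ *available* if there are random functions $w_n$ such that

$$\|w_n-w\|_\infty=o_p(1),\qquad \sup_{g'\in\mathcal C}\Big|\int w_n(g'-\tilde g)\Big|=o_p(\delta).$$

Under (B1) we use the following test functions. Fix a nonroot node $v$, write $A=A_v$, take $j$ as in (B1) and write $x_A=(x_j,x')$. For a dyadic cube $K\subset[0,1]^{A^c}$, put

$$\bar u(x_A)=\int u\,dx_{A^c},\qquad u^K(x_A)=\int_Ku\,dx_{A^c}.$$

Let $g$ be any member of the class close to $g_0$, and put $q=\bar g$. Then $|\partial_jq|$ is bounded away from zero. Both $q$ and $g^K$ are $C^1$ functions of $a_v$, and the first has derivative bounded away from zero. Therefore

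$$g^K=f(q),\qquad f'(q)=\partial_jg^K/\partial_jq \tag{12}$$

for some function $f$. Under (B2), $f'$ is Lipschitz uniformly in $g$, because all nodes above $v$ are upper nodes. We write $q_0,f_0,\tilde q,\tilde f,\hat q$ for these objects at $g_0,\tilde g,\hat g$.

The map $x_A\mapsto(q_0,x')$ is a diffeomorphism from the open cube onto an open set $O$. A *probe* at $v$ consists of $K$, a compact interval $J$, closed dyadic cubes $K_0,K_1$ with $J\times K_i\subset O$, and a smooth function $\chi$ supported in the interior of $J$. With $\kappa_i=1_{K_i}/|K_i|$, define

$$w_g(x)=\chi(q)\,|\partial_jq|\,(\kappa_1-\kappa_0)(x')\,\{1_K(x_{A^c})-f'(q)\}. \tag{13}$$

By (10) and (12), $w_g\to w_{g_0}$ uniformly as $g\to g_0$, and $f'\to f_0'$ uniformly on a neighborhood of $J$.

### 6.2. Proof of Theorem 3.1

By Lemma 3, $g\in\mathcal C_1$ with probability tending to one. Lemma 4 with $\mathbb S=L^2$ gives $\hat\theta_2-\theta=O_p(n^{-3/8})$. Lemma 5 then shows that $g\in\mathcal C_2$ with probability tending to one. Apply Lemma 4 again on the fourth fold, where $n'/n\to1$ and $\delta=o(n^{-1/2})$.

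Given the earlier folds, the variables $\int\phi_{\hat b}\,d\mathcal M_i$ are independent, centered and bounded by $C\log n$. Their variance is $\{1+o(1)\}\|\phi_{\hat b}\|_\nu^2$, which is bounded away from zero by Lemma 4. The Lindeberg theorem completes the proof. ∎

### 6.3. Proof of Theorem 3.2

Let $D^kg(x)$ be the vector of derivatives of orders $1,\dots,k$. By the chain rule, it is a polynomial function of the derivatives of orders $1,\dots,k$ of the $F_v$ at their inputs. Since $d_v<r$, we can choose $k$ with $\binom{k+r}r>\sum_v\binom{k+d_v}{d_v}$. The coordinates of this polynomial map are then algebraically dependent. Thus some nonzero polynomial $\Psi$ satisfies $\Psi(D^kg)\equiv0$ for all $g$ on the graph.

Take $\Psi$ of least degree. Then $\nabla\Psi$ does not vanish identically on the image of the map. Fix an interior point $x^0$ of $\Omega$. The condition $\nabla\Psi\{D^kg_0(x^0)\}\ne0$ is open. It is also dense: after shrinking the $F_v$ slightly, we can perturb their derivatives at the inputs generated by $x^0$ freely, without changing their values there.

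Put $\mathcal L_gu=\nabla\Psi(D^kg)\cdot D^ku$ and $\mathcal L=\mathcal L_{g_0}$. The space $\ker\mathcal L$ contains the constants. Its orthogonal complement is the closed span of the functions $\mathcal L^*\chi$, where $\chi$ is smooth and supported in the interior of $\Omega$.

If $\underline\alpha>2k$, then $\mathcal L_{\tilde g}^*\chi\to\mathcal L^*\chi$ uniformly in probability. Taylor's formula for $\Psi$ and (10) give, for $g'\in\mathcal C_2$,

$$\Big|\int(\mathcal L_{\tilde g}^*\chi)(g'-\tilde g)\Big|\le C\|g'-\tilde g\|_{C^k}^2\le Cn^{-(1/2+2c)(\underline\alpha-k)/(\underline\alpha+r/2)} .$$

As $\underline\alpha\to\infty$ we have $c\to1/50$, so this is $o(n^{-1/2-c})$ for large $\underline\alpha$. Hence $\mathcal L^*\chi$ is available, and Lemma 4 applies with $\mathbb S=\ker\mathcal L$. ∎

### 6.4. Proof of Theorem 3.3

For a nonroot node $v$, let

$$\mathbb T_v=\{B_vh_1(x_{A_v})+h_2(a_v,x_{A_v^c})\},$$

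with both terms square integrable. By Lemma 1, $\mathbb T_v$ is closed, depends only on $g_0$, and contains all weak limits of normalized secants. We show that $\mathbb T=\bigcap_v\mathbb T_v$.

Consider the term of (8) belonging to a node $v'$. If $v'$ is $v$ or lies below it, the term is $B_v$ times a function of $x_{A_v}$. Otherwise it depends on $x_{A_v}$ only through $a_v$. Hence $\mathbb T\subset\mathbb T_v$.

Conversely, let $u\in\bigcap_v\mathbb T_v$. Start with the list of sources. Repeatedly choose a nonroot node whose inputs are all on the list, and replace those inputs by the node. We claim that at each stage, after subtracting an element of $\mathbb T$, $u$ is a function of the listed variables.

Suppose this holds before $v$ is chosen. Since $\mathbb T\subset\mathbb T_v$, we still have $u=B_vh_1+h_2\in\mathbb T_v$. Take the conditional expectation given the listed variables, under Lebesgue measure. These variables depend on disjoint sets of coordinates, and $B_v$ is a function of them. Thus $u$ equals $B_v$ times a function of $a_{\mathrm{ch}(v)}$, plus a function of the next list. Subtracting the first term proves the claim. The last list is $\mathrm{ch}(\mathrm{root})$, and $B_{\rm root}=1$, so $u\in\mathbb T$.

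Finally, at an interior $g_0$, the paths $F_v+sh_v$ with smooth compactly supported $h_v$ stay in the class for small $s$. Their derivatives are dense in $\mathbb T$. ∎

### 6.5. Proof of Theorem 3.4

We apply case (b) of Lemma 4 with $\mathbb S=\mathbb T$ to both runs of Step 2. By Section 6.4 and Lemma 1, the functions $w_{g_0}$ span a dense subspace of $\mathbb T^\perp$.

*Availability in the first run.* For $g',\tilde g\in\mathcal C_1$, the bound in Lemma 2 is $C\gamma^{3/2}=o(n^{-3/8})$. Hence each $w_{g_0}$ is available.

*Condition* (b) *in the first run.* Put $\hat w=\int\hat b\,d\hat\Lambda$. Then $\int\hat w=0$, and $\|\hat w\|=O_p(1)$ by the first part of the proof of Lemma 4. From any subsequence, extract a further one along which the node functions of $g_n$ converge locally in $C^1$. Their limits represent $g_0$.

Add $s_nh_v$ to the node functions of $g_n$, where the $h_v$ are smooth with compact support and $s_n=\delta\log n$. Call the centered result $g^s$. It lies in $\mathcal G^\circ$, because that class was defined with radius $2M$. Moreover, $(g^s-g)/s_n$ converges uniformly to $u=\sum_vB_vh_v(a_{\mathrm{ch}(v)})$, up to a constant.

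Since $s_n=o(\gamma)$, Lemma 3 puts both $g$ and $g^s$ in $\mathcal C_1$ with probability tending to one. Then (3) gives $|\int\hat w(g^s-g)|\le2\delta$, so $\int\hat wu=o_p(1)$. Such $u$ are dense in $\mathbb T$ whatever the limiting representation, by Theorem 3.3. This proves condition (b).

Consequently $\hat\theta_2-\theta=O_p(n^{-3/8})$, and Lemma 5 applies. It gives $g\in\mathcal C_2$ with probability tending to one. In the second run $s_n=o(\varepsilon)$, so the same is true of $g^s$, and condition (b) follows as before.

*Availability in the second run.* Let $g'\in\mathcal C_2$ and $u=g'-\tilde g$, so that $|\mathsf m(u)|_*\le2\varepsilon$. Fix a probe, and let $\mathcal A_i$ be as in Lemma 2. For large $n$, $K_i\times K$ is a union of grid cubes, at most $\log n$ in number.

Consider a bin $[k/L,(k+1)/L)$ that meets $J$. By a change of variables, the integral of $\mathcal A_iu^K$ over this bin is $|K_i|^{-1}\sum_E\mathsf m_E(u)$, where the sum runs over the corresponding cells. Each of these cells has $|E|\le C/L$. The step function formed by the bin averages of $\mathcal A_iu^K$ therefore has $L^2$ norm at most $C\sqrt{\log n}\,|\mathsf m(u)|_*$.

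The derivative of $\mathcal A_iu^K$ is bounded by $C\|u\|_{C^1}$. By (10) and the choice of $c$, this is at most $Cn^{-6c}$. Hence

$$\|\mathcal A_iu^K\|_{L^2(J)}\le C(\varepsilon\sqrt{\log n}+L^{-1}n^{-6c})\le C\varepsilon\sqrt{\log n}.$$

The same holds for $\mathcal A_i\bar u$. The bound in Lemma 2 is now

$$C\{\gamma^2+(\varepsilon\sqrt{\log n})^{3/2}\}=o(n^{-1/2-c}),$$

so each $w_{g_0}$ is available.

Lemma 4 gives $\phi_{\hat b}\to\phi_*$ in $L^2(\nu)$, and $\langle\phi_*,z\rangle_\nu=\|\phi_*\|_\nu^2=I(\mathbb T)$. The expansion follows, since the three small folds contribute $o_p(1)$ to the normalized sum. Normality follows as in Section 6.2. ∎

### 6.6. Proof of Theorem 3.5

We use the van Trees inequality (Gill and Levit (1995)). If a smooth family indexed by $s\in[-S,S]$ has Fisher information at most $\mathcal I$, then every estimator of $s$ has Bayes quadratic risk at least $(\mathcal I+\pi^2/S^2)^{-1}$ under the squared cosine prior. Estimators may be clipped to $[-S,S]$, so the loss may be truncated at $4S^2$.

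It therefore suffices to construct, for each $\eta$ and $S$, a family of mixtures over $\mathcal N_\eta$ with $\theta=\theta_0+s/\sqrt n$ whose information is eventually arbitrarily close to the claimed value, or below it.

For the first bound no mixing is needed. Take

$$\theta=\theta_0+s/\sqrt n,\qquad d\Lambda=e^{-sh/\sqrt n}d\Lambda_0,\qquad F_{v'}-sh_{v'}/\sqrt n\ \text{ in place of }F_{v'}, \tag{14}$$

where $h$ is bounded and the $h_{v'}$ are smooth with compact support. The information tends to $\|z-h-\sum B_{v'}h_{v'}\|_\nu^2$, whose infimum is $I(\mathbb T)$.

For the second bound, consider

$$u_1=\sum_{v'\ne v,p}B_{v'}h_{v'}(a_{\mathrm{ch}(v')}),\qquad u_2=B_p\sum_kP_k(x_{A_v})H_k(a').$$

Here $P_k$ and $H_k$ are smooth with compact support, and $k$ ranges over a finite set of *odd* positive integers. The sums $u_1+u_2$ are dense in $\mathbb T^+$. Fix $h,u_1,u_2$ such that $\|z-h-u_1-u_2\|_\nu^2$ is close to $I(\mathbb T^+)$. Mollifying the node functions keeps $g_0$ interior, and changes $g_0$ and this quantity arbitrarily little. We may therefore assume that all node functions are infinitely differentiable.

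By (9) we can choose $m=\lceil n^\varkappa\rceil$ with

$$\frac1{2\alpha_v+d_v}<\varkappa<\min\Big\{\frac1{d_v},\ \frac1{2\alpha_v(\alpha_v+\alpha_p-1)}\Big\}.$$

Put

$$\omega=m^{\alpha_v}\log n,\qquad \epsilon_v=\frac{\omega^{-\alpha_v}}{\log n},\qquad \epsilon_p=\frac{\omega^{-\alpha_p}}{\log n},\qquad \vartheta=\frac2{\sqrt n\,\omega\epsilon_v\epsilon_p}.$$

Then, for some $c_1>0$,

$$\vartheta\to0,\qquad n^{c_1}\le n/m^{d_v}\le n^{-c_1}\omega^2 . \tag{15}$$

Divide $[0,1]^{A_v}$ into cubes $Q$ of side $1/m$. Let $\chi_Q$ and $\chi_Q^\circ$ be rescaled copies of two fixed smooth bumps with values in $[0,1]$. They are supported inside $Q$, and $\chi_Q=1$ on the support of $\chi_Q^\circ$.

To each cube attach a random sign $\zeta_Q$ and a random phase $\varphi_Q$, all independent. The sign has mean $-s\vartheta$. The phase is a sum of $k_0+1$ independent uniform variables on $[-\pi,\pi]$, where $k_0$ is a large constant. Its characteristic function vanishes to order $k_0+1$ at the nonzero integers, so

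$$\mathbb E(\varphi_Q^je^{ik\varphi_Q})=0\qquad(0\le j\le k_0,\ k\in\mathbb Z\setminus\{0\}). \tag{16}$$

Define the oscillations

$$\sigma_Q=\epsilon_v\chi_Q^\circ\sum_kP_k\cos\{k(\omega F_v+\varphi_Q)\},\qquad G(a,a')=\epsilon_p\sum_kk^{-1}\sin(k\omega a)H_k(a').$$

Use (14) at the nodes other than $v$ and $p$. Replace $F_v$ and $F_p$ by

$$F_v+\sum_Q(\omega^{-1}\varphi_Q\chi_Q+\zeta_Q\sigma_Q),\qquad F_p+G. \tag{17}$$

The perturbations in (17) have Hölder norms $O(1/\log n)$, so all these parameters eventually lie in $\mathcal N_\eta$. By Lemma 6, the information of the mixture is at most

$$\Big\|z-h-u_1-u_2\sum_Q\chi_Q^\circ\Big\|_\nu^2+o(1).$$

Choose the bump $\chi^\circ$ equal to one outside a set of arbitrarily small measure. This completes the proof. ∎

## APPENDIX: KEY LEMMAS

Lemmas 1 and 2 are deterministic and hold for tree classes of any fixed radius.

**LEMMA 1.** *Assume* (B1). *A function $u$ lies in $\mathbb T_v$ if and only if $\int w_{g_0}u=0$ for all probes at $v$. For each probe, $\int w_{\tilde g}(g-\tilde g)=o(\|g-\tilde g\|)$ as $g,\tilde g\to g_0$.*

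PROOF. By (B1), $B_v$ has constant sign and is bounded away from zero. Put $D=B_v/\bar B_v=\partial_jg_0/\partial_jq_0$. This is a function of $(q_0,x_{A^c})$, with $\bar D=1$ and $D^K=f_0'(q_0)$. Hence $u\in\mathbb T_v$ if and only if $u-D\bar u$ is a function of $(q_0,x_{A^c})$. Equivalently, $R_K=u^K-f_0'(q_0)\bar u$ is a function of $q_0$ for every $K$.

In the coordinates $(s,x')=(q_0,x')$,

$$\int w_{g_0}u=\iint\chi(s)(\kappa_1-\kappa_0)(x')R_K(s,x')\,dx'\,ds .$$

This vanishes if $R_K$ depends only on $s$. Conversely, suppose that it always vanishes, and let $J$ range over rational intervals. For almost every $s$, the function $R_K(s,\cdot)$ then has the same average on all closed dyadic cubes in the section of $O$ at $s$. By Lebesgue differentiation it is constant on that section.

For the second assertion, let $\varrho=\chi(\tilde q)|\partial_j\tilde q|(\kappa_1-\kappa_0)$, which is orthogonal to every function of $\tilde q$. By (12),

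$$\int w_{\tilde g}(g-\tilde g)=\int\varrho\,\{f(q)-f(\tilde q)-\tilde f'(\tilde q)(q-\tilde q)\}\,dx_A .$$

Both $f'$ and $\tilde f'$ converge uniformly near $J$ to the continuous function $f_0'$. The mean value theorem gives the claim. ∎

**LEMMA 2.** *Assume* (B1) *and* (B2), *and fix a probe. For $\hat g$ near $g_0$ and $s$ near $J$, let $\hat x(s,x')$ solve $\hat q(\hat x,x')=s$, and define*

$$\mathcal A_iu(s)=\int u\{\hat x(s,x'),x'\}\kappa_i(x')\,dx',\qquad i=0,1 .$$

*There are functions $w_{\hat g,\tilde g}$, converging uniformly to $w_{g_0}$ as $\hat g,\tilde g\to g_0$, such that for all $g,\hat g,\tilde g$ near $g_0$,*

$$\Big|\int w_{\hat g,\tilde g}(g-\tilde g)\Big|\le C(D_0^2+D_1^{3/2}).$$

*Here $D_0=\|g-\hat g\|+\|\tilde g-\hat g\|$ and*

$$D_1=\sum_{i}\big\{\|\mathcal A_i(q-\tilde q)\|_{L^2(J)}+\|\mathcal A_i(g^K-\tilde g^K)\|_{L^2(J)}\big\}\le CD_0 .$$

PROOF. Put $p_i=\mathcal A_iq$ and $\tilde p_i=\mathcal A_i\tilde q$. Both are $C^1$-close to the identity on $J$. Expand $f(q)$ about its mean $p_i(s)$ on the level set $\hat q=s$. Since $f'$ is Lipschitz,

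$$|\mathcal A_ig^K-f(p_i)|\le C\mathcal A_i\{(q-\hat q)^2\}.$$

The right side has $L^1(J)$ norm at most $CD_0^2$, and the same bound holds for $\tilde g$. With $H=f-\tilde f$, a second Taylor expansion gives

$$\mathcal A_i(g^K-\tilde g^K)-\tilde f'(\tilde p_i)(p_i-\tilde p_i)=H(\tilde p_i)+H'(\tilde p_i)(p_i-\tilde p_i)+R_i, \tag{18}$$

where $\|R_i\|_{L^1(J)}\le CD_0^2$. On the interval $\tilde p_i(J)$ it follows that $\|H\|_1\le C(D_1+D_0^2)$.

Since $H''$ is bounded, we have $\|H\|_\infty\le C\|H\|_1^{2/3}$ and $\|H'\|_\infty\le C\|H\|_1^{1/3}$ on that interval. Integration by parts then gives $\|H'\|_2^2\le C\|H\|_1$. By the Cauchy–Schwarz inequality, the middle term on the right of (18) has $L^1$ norm at most $C(D_1^{3/2}+D_0^2)$.

Multiply (18) by $\chi(\tilde p_i)\tilde p_i'$ and integrate over $J$. The first term on the right becomes $\int\chi H$, which does not depend on $i$. Subtracting the equation for $i=0$ from that for $i=1$ removes it. The left side becomes $\int w_{\hat g,\tilde g}(g-\tilde g)$, where

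$$w_{\hat g,\tilde g}=|\partial_j\hat q|\sum_i(-1)^{1-i}\kappa_i(x')\,\{1_J\,\chi(\tilde p_i)\tilde p_i'\}(\hat q)\,\big[1_K(x_{A^c})-\tilde f'\{\tilde p_i(\hat q)\}\big].$$

This function converges uniformly to (13) evaluated at $g_0$. ∎

**LEMMA 3.** *Assume either* (A3), *or* (B1) *and* (B3). *Then*

$$|\hat\theta_1-\theta|+\|\hat g-g\|+\|\hat\Lambda-\Lambda\|_\infty=o_p(\gamma).$$

*With probability tending to one, $\hat y$ lies between two positive constants. Moreover, $\hat y\to y$ and $\hat z\to z_0$ in $L^2(\mu)$ in probability. Under* (A3) *the convergence of $\hat y$ is uniform.*

PROOF. Consider a pair with linear predictors $\xi_1$ and $\xi_2$. Given its covariates, the probability that its first observed time is a failure of member $i$ is $e^{\xi_i}\varpi$. The factor $\varpi$ is common to both members and is bounded away from zero. The pilot criterion is thus a correctly specified logistic log likelihood with bounded predictor.

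At a candidate $\xi'$, its expected deficit and the second moment of its increment are both of order $\operatorname{Var}(\xi'-\xi)$. The bracketing entropy is $O(\epsilon^{-\rho})$. For such bounded criteria, Theorem 3.4.1 and Lemma 3.4.2 of van der Vaart and Wellner (1996) give

$$\operatorname{sd}(\hat\xi-\xi)=O_p\{(n')^{-1/(2+\rho)}\}=o_p(\gamma).$$

Under (A3), $\operatorname{Var}(\hat\xi-\xi)\ge(\hat\theta_1-\theta)^2\,\mathbb E\operatorname{Var}(Z\mid X)$. This gives the rate for $\hat\theta_1$, and then for the centered function $\hat g-g$.

Under (B1) and (B3), compactness and the second part of (B3) give consistency. It remains to show that $D=|\theta'-\theta''|+\|g'-g''\|$ is at most $C\operatorname{sd}(\xi'-\xi'')$ near $(\theta_0,g_0)$. Otherwise, along some sequence, $\operatorname{sd}(\xi'-\xi'')/D\to0$ and $(\theta'-\theta'',g'-g'')/D$ converges weakly to a limit $(a,u)$. Here $a\ne0$, since $g'-g''$ is centered, and $u\in\mathbb T$ by Theorem 3.3. Then $aZ+u(X)$ is constant, which contradicts $I(\mathbb T)>0$.

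By (11), $\mathbb P_n|\hat\xi-\xi|=o_p(\gamma)$. Thus $\hat\Lambda$ is within $o_p(\gamma)$ of the Breslow estimator computed with $\xi$, whose error is $O_p\{(n')^{-1/2}\}$.

Finally, $\hat\xi$ converges uniformly, and there are at most $\log n$ grid cubes. Hence $\hat y$ and $\hat y\hat z$ are uniformly within $o_p(1)$ of the cube averages of $y$ and $yz_0$. These averages converge in $L^2(\mu)$, and those of $y$ converge uniformly under (A3). ∎

**LEMMA 4.** *Assume the conclusions of Lemma 3, and run Step 2 with a set $\mathcal C$ that contains $g$ with probability tending to one. Suppose that $I(\mathbb S)>0$ and that $\mathbb S^\perp$ is the closed span of a family of available functions. Suppose also that either* (a) *condition* (A3) *holds, or* (b) *$\iint\hat b\,u\,dx\,d\hat\Lambda=o_p(1)$ for every $u\in\mathbb S$. With $\phi=\phi_{\hat b}$, the output $(\theta',\sigma'^2)$ of* (5) *satisfies*

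$$\theta'-\theta=\frac{\mathbb P_n\int\phi\,d\mathcal M}{\langle\phi,z\rangle_\nu}+O_p(\delta)+o_p\{(n')^{-1/2}\},$$

$$\sigma'^2=\frac{\|\phi\|_\nu^2}{\langle\phi,z\rangle_\nu^2}+o_p(1)\le\frac1{I(\mathbb S)}+o_p(1).$$

*Moreover, $\langle\phi,z\rangle_\nu\ge I(\mathbb S)/2-o_p(1)$. In case* (b), *$\phi$ converges in $L^2(\nu)$, in probability, to the residual in* (7).

PROOF. *The choice of $\hat b$.* Put $\mathcal J(b)=\|z-\phi_b\|_\nu^2=\int(b/y-z_0)^2y\,d\mu$, and define $\hat{\mathcal J}$ likewise with $\hat y$ and $\hat z$. For $b$ satisfying (3), the integrand of $\hat{\mathcal J}$ has total variation in $t$ bounded by a power of $\log n$. By Lemma 3, the criterion of Step 2 therefore equals $\{1+o(1)\}\hat{\mathcal J}(b)+o_p(1)$, uniformly in $b$.

Since $b=0$ is feasible, $\|\hat b\|_\mu=O_p(1)$ and $\hat b$ minimizes $\hat{\mathcal J}$ up to $o_p(1)$. In the same way, $\|\int\hat b\,d(\hat\Lambda-\Lambda_0)\|=o_p(1)$.

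The residual $z-h_*-u_*$ in (7) equals $\phi_{b_*}$, where $b_*=y(z_0-h_*-u_*)$. The normal equations give

$$\int b_*\,dx=0,\qquad \int b_*\,d\Lambda_0\in\mathbb S^\perp,\qquad \mathcal J(b_*)=\|z\|_\nu^2-I(\mathbb S).$$

Approximate $b_*$ by a bounded $b^0$ that is a dyadic step function in $t$ and has $\int b^0dx=0$. Approximate $\int b_*d\Lambda_0$ by an available $w\in\mathbb S^\perp$. Its approximants $w_n$ may be centered, because the members of $\mathcal C$ are centered. Then

$$b^0+\Big(w_n-\int b^0d\hat\Lambda\Big)\Big/\hat\Lambda(\tau)$$

satisfies (3) with probability tending to one. Hence $\hat{\mathcal J}(\hat b)\le\mathcal J(b_*)+o_p(1)$.

In case (b), use the identity

$$\hat{\mathcal J}(\hat b)-\hat{\mathcal J}(b_*)=\int(\hat b-b_*)^2/\hat y\,d\mu+2\int(\hat b-b_*)(b_*/\hat y-\hat z)\,d\mu .$$

The last factor converges to $-(h_*+u_*)$ in $L^2(\mu)$. By (3), condition (b) and the normal equations, the last integral is $o_p(1)$. Therefore $\hat b\to b_*$ in $L^2(\mu)$. In case (a), $\hat y\to y$ uniformly. In both cases,

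$$\|\hat\phi-\phi\|_\nu=o_p(1),\qquad 2\langle\phi,z\rangle_\nu-\|\phi\|_\nu^2=\|z\|_\nu^2-\mathcal J(\hat b)\ge I(\mathbb S)-o_p(1).$$

The two inequalities in the lemma follow, since $\langle\phi,z\rangle_\nu^2/\|\phi\|_\nu^2\ge2\langle\phi,z\rangle_\nu-\|\phi\|_\nu^2$.

*The weights.* Condition on the earlier folds and put $\tilde\xi=\hat\theta_1Z+\tilde g(X)$. Define $\tilde y$ and $\tilde z$ like $y$ and $z_0$, using the current law of the data and the factor $e^{\tilde\xi}$. They converge uniformly to $y$ and $z_0$. The function $\phi^\circ=z-\tilde z+\hat b/\tilde y$ is $O(\log n)$, and for every $g'$,

$$\mathbb P\{Y(t)\phi^\circ e^{\hat\theta_1Z+g'(X)}\}=\int\hat b(t,x)e^{g'-\tilde g}\,dx .$$

The right side vanishes at $g'=\tilde g$. Put $c_t=\mathbb P_n\{Y(t)\phi^\circ e^{\tilde\xi}\}/\mathbb P_n\{Y(t)e^{\tilde\xi}\}$ and try the weights $\phi^\circ-c_t$ in (4). Their imbalance at $g'$ is

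$$(\mathbb P_n-\mathbb P)\{Y\phi^\circ e^{\hat\theta_1Z}(e^{g'}-e^{\tilde g})\}-c_t\,\mathbb P_n\{Ye^{\hat\theta_1Z}(e^{g'}-e^{\tilde g})\}.$$

By (10), $\|g'-\tilde g\|_\infty$ is at most a negative power of $n$. On the event that $\mathbb P_nY(\tau)$ is bounded away from zero, $c_t$ has root mean square $O\{(n')^{-1/2}\log n\}$. By (11), the supremum of the imbalance has expectation $o(n^{-1/2})$ on this event, uniformly in $t$. Also $\|\phi^\circ-\hat\phi\|_\nu=o_p(1)$.

The integral of the minimum of (4) with respect to $\Lambda$ is therefore $o_p(1)$. In particular,

$$\int\mathbb P_n\{Y(W-\phi)^2\}\,d\Lambda=o_p(1), \tag{19}$$

$$\int\mathbb P_n\{YWe^{\hat\theta_1Z+g}\}\,d\Lambda=\iint\hat b\,e^{g-\tilde g}\,dx\,d\Lambda+o_p(n^{-1/2}). \tag{20}$$

*The expansion.* Expand $e^{g-\tilde g}$ to first order in (20), and replace $\Lambda$ by $\hat\Lambda$ in the linear term. Each operation costs $O_p(\gamma^2\log^2n)=o_p(n^{-1/2})$. By (3), the quantity in (20) is thus $O_p(\delta)+o_p(n^{-1/2})$.

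The weights $W_i(t)$ are predictable, since they depend on the fold only through the covariates and the risk set at $t$. Using $e^{\hat\theta_1Z+g}=e^\xi\{1-(\theta-\hat\theta_1)Z+O_p(\gamma^2)\}$, we obtain

$$\mathbb P_n\big[\Delta W(T)\{1-(\theta-\hat\theta_1)Z\}\big]=\mathbb P_n\int W\{1-(\theta-\hat\theta_1)Z\}\,d\mathcal M+O_p(\delta)+o_p(n^{-1/2}).$$

The left side equals $(\theta'-\theta)\,\mathbb P_n\{\Delta W(T)Z\}$. By (19) and Lenglart's inequality, the martingale on the right is $\mathbb P_n\int\phi\,d\mathcal M+o_p\{(n')^{-1/2}\}$. The same two facts and Chebyshev's inequality give

$$\mathbb P_n\{\Delta W(T)Z\}=\langle\phi,z\rangle_\nu+o_p(1),\qquad \mathbb P_n\{\Delta W(T)^2\}=\|\phi\|_\nu^2+o_p(1).$$

This proves the lemma. ∎

**LEMMA 5.** *Let the graph be a tree. Assume the conclusions of Lemma 3 and $\hat\theta_2-\theta=O_p(n^{-3/8})$. Then $|\mathsf m(1+g-\hat g)-\hat{\mathsf m}/\hat{\mathsf m}_\Omega|_*=o_p(\varepsilon)$.*

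PROOF. The cells form a bounded number of partitions, and $0\le\psi_E\le C1_E$. Hence

$$|\mathsf m(u)|_*\le C\min\{\|u\|,\sqrt L\,\|u\|_1\}.$$

In (6), try the bounded weights given by the reciprocal of $p_X(x)\,\mathbb E\{Y(t)e^{\hat\theta_2Z+\hat g(X)}\mid X=x\}$. The vector in (6) then has mean zero for every $g'$. By (11), the squared supremum of its coordinate $E$ has expectation at most $C|E|/n'$. The minimum of (6) therefore has second moment at most $CL/n'$.

The martingale part of $\hat{\mathsf m}$ has norm $O_p(\sqrt{L/n'}\log n)$. Replacing $\theta$ by $\hat\theta_2$ in its compensator costs at most $C|\hat\theta_2-\theta|\,|\mathbb P_n\psi|_*\log n$, and $\mathbb E|\mathbb P_n\psi|_*^2\le C(1+L/n')$. Linearizing $e^{g-\hat g}$ costs $O_p(\sqrt L\gamma^2)$. By the choice of $c$ and $L$, all these terms are $o_p(\varepsilon)$. Thus

$$|\hat{\mathsf m}-\Lambda(\tau)\,\mathsf m(1+g-\hat g)|_*=o_p(\varepsilon).$$

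The coordinate $\Omega$ gives $\hat{\mathsf m}_\Omega=\Lambda(\tau)+o_p(\varepsilon)$, and division completes the proof. ∎

**LEMMA 6.** *If $k_0$ is large enough, the mixture of Section 6.6 has Fisher information at most $\|z-h-u_1-u_2\sum_Q\chi_Q^\circ\|_\nu^2+o(1)$, uniformly in $|s|\le S$.*

PROOF. Condition on the covariates. The mixture is then a product over the cubes $Q$, so its information is a sum over cubes. All scores are bounded by a power of $n$. By (15), outside an event of probability $O(\exp(-n^{c_2}))$ for some $c_2>0$, every cube contains $N\le Cn/m^{d_v}\le Cn^{-c_1}\omega^2$ observations.

Fix such a cube and drop the index $Q$. Let $P_0$ be the conditional law of its observations at $(\theta_0,g_0,\Lambda_0)$. The likelihood ratio of the mixture with respect to $P_0$ is

$$\ell=\mathbb E_{\varphi,\zeta}\prod_{i=1}^N(1+D_i),$$

where $1+D_i$ is the likelihood ratio of subject $i$ given $(\varphi,\zeta)$. Each $D_i$ has mean zero under $P_0$. It is a smooth function of the perturbed log hazard, and $|D_i|\le C/\omega$.

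By Jensen's inequality, $\log\ell\ge\sum_i\mathbb E_{\varphi,\zeta}\log(1+D_i)$. The summands are independent, are bounded by $C/\omega$ and have means at least $-C/\omega^2$. By Hoeffding's inequality, $P_0(\ell<1-1/\log n)$ is smaller than every power of $1/n$. The same holds under the mixture, since $\ell<1$ on this event.

Up to a negligible term, the information of the cube is therefore at most $\{1+o(1)\}\,\mathbb E_0(\partial_s\ell)^2$. By orthogonality,

$$\mathbb E_0(\partial_s\ell)^2=\sum_{\mathcal S\ne\emptyset}\mathbb E_0\big(\partial_s\mathbb E_{\varphi,\zeta}D_{\mathcal S}\big)^2,\qquad D_{\mathcal S}=\prod_{i\in\mathcal S}D_i .$$

The parameter $s$ enters through (14) and through the law of the sign, so

$$\partial_s\mathbb E_{\varphi,\zeta}D_{\mathcal S}=\mathbb E_{\varphi,\zeta}\,\partial_sD_{\mathcal S}-\frac\vartheta2\,\mathbb E_\varphi\big(D_{\mathcal S}|_{\zeta=1}-D_{\mathcal S}|_{\zeta=-1}\big). \tag{21}$$

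Let $j=|\mathcal S|$. The quantity in (21) is always at most $C^j\omega^{1-j}$ in absolute value. Hence the sets with $j>j_0$ contribute $o(N/n)$ if the constant $j_0$ is large enough. Now let $j\le j_0$. The first term in (21) is $O(n^{-1/2}\omega^{1-j})$.

To treat the second term, replace $G$ by $\lambda G$, and let $\lambda\in[0,1]$ and $\zeta\in[-1,1]$ vary continuously. At $\lambda=0$, each $D_i$ is a smooth function of $\omega^{-1}\varphi\chi(X_i)+\zeta\sigma(X_i)$, with uniformly bounded derivatives. Expand $D_{\mathcal S}$ to degree $k_0$ in these arguments.

A term that is odd in $\zeta$ contains an odd number of factors $\sigma(X_i)$. Each factor has only odd frequencies in $\varphi$, so their product also has only odd frequencies. By (16), the term has mean zero. Thus the contribution at $\lambda=0$ is $O(\omega^{-k_0-1})$, which is $o(n^{-1/2}\omega^{-j_0})$ for large $k_0$.

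What remains of the second term is

$$-\frac\vartheta2\,\mathbb E_\varphi\int_0^1\!\int_{-1}^1\partial_\lambda\partial_\zeta D_{\mathcal S}\,d\zeta\,d\lambda . \tag{22}$$

We have $|\partial_\zeta D_i|\le C\epsilon_v$, $|\partial_\lambda D_i|\le C\epsilon_p$ and $|\partial_\lambda\partial_\zeta D_i|\le C\omega\epsilon_v\epsilon_p$. By the definition of $\vartheta$, (22) is $O(n^{-1/2}\omega^{1-j})$. The sets with $2\le j\le j_0$ therefore contribute $O\{(N/n)(N/\omega^2)\}=o(N/n)$.

It remains to evaluate the singletons. On the support of $\chi^\circ$, the output of node $v$ is $F_v+\varphi/\omega+\zeta\sigma$, and $\omega\sigma\to0$ uniformly. Hence

$$\partial_\lambda\partial_\zeta D_i=\omega\epsilon_p\,\sigma\,\Big[\mathcal M_i(\tau)B_p\sum_kH_k\cos\{k(\omega F_v+\varphi)\}+o(1)\Big],$$

where $\mathcal M_i$ is the martingale under $P_0$. By (16), the phase is uniform modulo $2\pi$. The mean of the last display is therefore $\tfrac12\omega\epsilon_v\epsilon_p\{\mathcal M_i(\tau)\chi^\circ u_2(X_i)+o(1)\}$.

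The perturbed node functions converge in $C^1$. The first term in (21) thus equals $n^{-1/2}\{\int(Z_i-h-u_1)\,d\mathcal M_i+o(1)\}$. Altogether, uniformly in $i$ and $s$,

$$\partial_s\mathbb E_{\varphi,\zeta}D_i=n^{-1/2}\Big\{\int(Z_i-h-u_1-\chi^\circ u_2)\,d\mathcal M_i+o(1)\Big\}.$$

Summing over subjects and cubes, and averaging over the covariates, proves the lemma. ∎
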